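# A Short Proof of the Performance Bounds for Measurement Passing in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n\ge2$ sensors that act in sequence, under deterministic policies, to maximize a normalized monotone submodular function. Each sensor selects up to $k$ measurements and may pass up to $m$ to its successors. Grimsman, Kirchner, Hespanha and Marden proved four bounds comparing such policies with the greedy algorithm. We give a short, self-contained proof of all four. One counting step and one backward recursion replace their two technical lemmas, and the case distinctions between small and large $m$ disappear. The same arguments give the exact best-case ratio and, when $n\ge3$ and $1\le m<k$, a stronger worst-case guarantee for their augmented greedy policy.

## I. Introduction

A sensor network often gathers more data than it can transmit, so its sensors must decide which measurements reach a fusion center. When the value of a set of measurements is monotone submodular, a natural method is to let the sensors choose greedily, one after another. The analysis in [1] shows that this attains at least half of the optimal value.

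One line of research asks how this guarantee depends on communication. The work in [2], [3] quantifies the loss when sensors see only some of the earlier decisions; see [4] for a survey. In the other direction, Grimsman, Kirchner, Hespanha and Marden [5], [6] let each sensor forward extra measurements, which later sensors may select. Their main theorem [6, Theorem 1] bounds the best-case and worst-case ratios between such a policy and the greedy algorithm. We know of no proof other than theirs.

This paper proves that theorem in full, as Theorem 1 below. Three changes shorten the argument.

- **Best case.** The proof in [6] separates shared from unshared measurements. It bounds the shared ones by an exchange argument when $m\le k$ and by another argument when $m\ge k$. We group the measurements by their sensor of origin, after which one line covers every $m$.
- **Worst case.** The proofs in [5], [6] mix two estimates using $n-1$ weights, chosen as ratios of geometric sums so that all coefficients agree. We use no weights. The total slack in the classical greedy analysis directly bounds the gain of every sensor.
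- **Limit on all policies.** One instance, defined from the policy's own choices, replaces separate instances for small and large $m$.

Several ingredients are inherited. Charging a competing solution to the greedy gains goes back to [1]. Lemma 1 is standard and is also used in [5], [6]. Those two papers contain the elementary estimates behind (9)–(11), the idea of a last sensor that duplicates earlier selections, and the instance used for (6). All of these steps are proved here.

Theorems 2 and 3 show that the short arguments also recover the other two theorems of [6], which concern the optimal solution and approximate local optimization. Theorem 4 sharpens two of the bounds and appears to be new. None of these is needed for Theorem 1.

## II. Model

We use the model of [6]. Fix integers $n\ge2$, $k\ge1$ and $m\ge0$. (The condition $n\ge2$ is explicit in [5] and implicit in [6], since (5) below is undefined for $n=1$.) An instance $I=(f,S_1,\dots,S_n)$ consists of subsets $S_i$ of a finite set $S$ and a monotone submodular function $f:2^S\to\mathbb R$ with $f(\emptyset)=0$.

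Write $(A)^\ell$ for the family of subsets of $A$ of size at most $\ell$, and $x_{a:b}$ for $x_a\cup\dots\cup x_b$. Abbreviate $f(x_{1:n})$ to $f(x)$. Let $\mathrm{OPT}(I)$ be the largest value of $f(y)$ over $y_i\in(S_i)^k$.

The marginal contribution $\Delta(A|B):=f(A\cup B)-f(B)$ is nonnegative and does not increase as $B$ grows. Adding sets one at a time therefore gives
$$
f\Big(B\cup\bigcup_j A_j\Big)\le f(B)+\sum_j\Delta(A_j|B_j)\qquad\text{whenever all }B_j\subseteq B. \tag{1}
$$

### A. The Greedy Algorithm

A *nominal greedy policy* selects, for $i=1,\dots,n$ and with any tie-breaking rule,
$$
x_i\in\operatorname*{arg\,max}_{A\in(S_i)^k}\Delta(A|x_{1:i-1}). \tag{2}
$$

### B. Measurement Sharing

Under a *measurement passing policy* $\pi$, sensor $i$ selects $x_i^\pi\in(S_i\cup z^\pi_{1:i-1})^k$ and shares $z_i^\pi\in(S_i)^m$. These choices are determined by $f$, $S_i$, and the earlier selections and messages. In particular, they do not depend on $S_j$ for $j>i$.

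**Definition 1 (Augmented Greedy Policy [6]).** A policy is *augmented greedy* if $z_i=z_i'\cup z_i''$ and, with any tie-breaking rule,
$$
x_i\in\operatorname*{arg\,max}_{A\in(S_i\cup z_{1:i-1})^k}\Delta(A|x_{1:i-1}), \tag{3a}
$$
$$
z_i'\in\operatorname*{arg\,max}_{A\in(S_i)^{\min(m,k)}}\Delta(A|x_{1:i}), \tag{3b}
$$
$$
z_i''\in\operatorname*{arg\,max}_{A\in(S_i)^{\max(m-k,0)}}\Delta(A|x_{1:i}\cup z_i'). \tag{3c}
$$

## III. Benchmarking Performance

This section compares measurement passing first with the greedy algorithm and then with $\mathrm{OPT}$. Ratios are taken over instances with a positive denominator. Set
$$
r=\min\Big(\frac mk,1\Big),\qquad t=\min\Big(\frac{(n-1)m}{k},1\Big),\qquad \theta(r)=\frac{r^{n-1}}{1+r+\dots+r^{n-1}}.
$$

**Theorem 1** ([6, Theorem 1]). *Let $n\ge2$, $k\ge1$, $m\ge0$. Let $I$ range over instances and $\rho$ over nominal greedy policies. Every measurement passing policy $\pi$ satisfies*
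$$
\sup_{I,\rho}\frac{f(x^\pi)}{f(x^\rho)}\le 2+\min(m/k,\,n-1), \tag{4}
$$
$$
\inf_{I,\rho}\frac{f(x^\pi)}{f(x^\rho)}\le\frac1{2-\frac{t}{n-1+t}}. \tag{5}
$$
*Every augmented greedy policy $\pi$ satisfies*
$$
\sup_{I,\rho}\frac{f(x^\pi)}{f(x^\rho)}\ge 2+\min(m/k,\,n-1-1/k), \tag{6}
$$
$$
\inf_{I,\rho}\frac{f(x^\pi)}{f(x^\rho)}\ge\frac1{2-\theta(r)}. \tag{7}
$$
*The bounds (4) and (6) coincide when $m\le nk-k-1$, and the bounds (5) and (7) coincide when $m\ge k$.*

**Theorem 2** ([6, Theorem 2]). *Under the same assumptions, (5) and (7) remain true with $\mathrm{OPT}(I)$ in place of $f(x^\rho)$.*

Each of the two universal bounds has a simple cause. Bound (4) holds because at most $k+m$ selected measurements can originate at any one sensor. Bound (7) holds because a sensor that leaves value unselected passes a fraction $r$ of it to the next sensor.

### A. Proof for Theorem 1

We need one standard averaging fact, whose short proof is in the Appendix.

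**Lemma 1.** *Let $0\le\ell\le L$ be integers with $L\ge1$, and let $A,B\subseteq S$ with $|A|\le L$. Then some $A'\in(A)^\ell$ has $\Delta(A'|B)\ge(\ell/L)\,\Delta(A|B)$.*

#### 1) Equation (4)

Every measurement selected under $\pi$ was either selected by some sensor from its own set or shared by some sensor. We can therefore partition $x^\pi_{1:n}$ into sets
$$
T_i\subseteq(x_i^\pi\cap S_i)\cup z_i^\pi\subseteq S_i,\qquad i=1,\dots,n.
$$
Each has size at most $L:=\min(k+m,nk)$. Apply (1), and then Lemma 1 with $\ell=k$ together with the greedy rule (2):
$$
f(x^\pi)\le f(x^\rho)+\sum_i\Delta(T_i|x^\rho_{1:i-1})\le f(x^\rho)+\frac Lk\sum_i\Delta(x_i^\rho|x^\rho_{1:i-1})=\Big(1+\frac Lk\Big)f(x^\rho). \tag{8}
$$
This is (4).

#### 2) Equation (5)

Take disjoint sets $V_1,\dots,V_{n-1}$ of $2k+m$ points each. A measurement is any set of these points, and $f(A)$ counts the points covered by the measurements in $A$. We identify a point with the measurement that covers only that point.

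Let $S_i=V_i$ for $i<n$, and run $\pi$ on these sensors. Let $X$ be the set of points selected, and $Y\supseteq X$ the set of points selected or shared. Neither depends on $S_n$, so we may now define
$$
S_n=\{X\cup\{p\}:p\in Y\},\qquad v=\min(|Y|,\,|X|+k).
$$
Each measurement available to sensor $n$ covers only points of $Y$, and at most one point outside $X$. Hence $f(x^\pi)\le v$.

A point of $V_i$ lies in $Y$ only if sensor $i$ selected or shared it, so $|V_i\cap Y|\le k+m$. A nominal greedy policy $\rho$ may thus select $k$ points of $V_i\setminus Y$ for each $i<n$. Its last sensor then covers $v$ points of $Y$, giving $f(x^\rho)=(n-1)k+v$. Since $v\le\min((n-1)(k+m),\,nk)=k(n-1+t)$,
$$
\frac{f(x^\pi)}{f(x^\rho)}\le\frac{v}{(n-1)k+v}\le\frac{n-1+t}{2(n-1)+t}.
$$
This is (5).

#### 3) Equation (6)

Keep the same $f$, with $S_1=V_1$ and $S_i=\emptyset$ for $1<i<n$. Under any augmented greedy policy $\pi$, sensor 1 selects $k$ points and shares $m$ others. Let $G$ be the set of the remaining $k$ points, and put $S_n=\{G\}$. A nominal greedy policy $\rho$ may begin by selecting the points of $G$, and then $f(x^\rho)=k$.

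Under $\pi$, each of the $n-2$ middle sensors selects $k$ new shared points, or all that remain. Sensor $n$ can select $G$ and up to $k-1$ more shared points. Hence
$$
f(x^\pi)\ge 2k+\min\big(m,\,(n-1)k-1\big).
$$
Dividing by $k$ gives (6).

#### 4) Equation (7)

Write $x=x^\pi$ and $F=f(x)$, and let $y_i\in(S_i)^k$ be arbitrary. The gains $g_i=\Delta(x_i|x_{1:i-1})$ sum to $F$. Put $h_i=\Delta(y_i|x_{1:n-1})$ for $i<n$, and $h_n=0$. Define the slacks $d_i=g_i-h_i$ and their total $D=\sum_i d_i$.

Sensor $n$ could have selected $y_n$, so (1) gives
$$
f(y)\le f(x_{1:n-1}\cup y_n)+\sum_{i<n}h_i\le F+\sum_i h_i=2F-D. \tag{9}
$$
For $i<n$, sensor $i$ could have selected $y_i$, and sensor $i+1$ could have selected $z_i'$. Therefore
$$
h_i\le\Delta(y_i|x_{1:i-1})\le g_i, \tag{10}
$$
$$
r\,h_i\le r\,\Delta(y_i|x_{1:i})\le\Delta(z_i'|x_{1:i})\le g_{i+1}, \tag{11}
$$
where the middle step of (11) uses Lemma 1 and (3b).

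It remains to show $D\ge\theta(r)F$. All slacks are nonnegative by (10), which suffices if $r=0$. Otherwise (11) gives $g_i\le d_i+g_{i+1}/r$. Iterating up to $g_n=d_n$ and using $r\le1$,
$$
g_i\le d_i+\frac{d_{i+1}}r+\dots+\frac{d_n}{r^{n-i}}\le\frac{D}{r^{n-i}}. \tag{12}
$$
Summing over $i$ gives $F\le D/\theta(r)$. Thus $f(y)\le(2-\theta(r))F$, and taking $y=x^\rho$ proves (7).

Finally, if $m\le nk-k-1$, the right sides of (4) and (6) both equal $2+m/k$. If $m\ge k$, then $r=t=1$, and the right sides of (5) and (7) both equal $1/(2-1/n)$. $\qquad\blacksquare$

### B. Proof for Theorem 2

Bound (5) carries over because $\mathrm{OPT}(I)\ge f(x^\rho)$. Bound (7) carries over because its proof allows $y$ to be an optimal solution. $\qquad\blacksquare$

## IV. Suboptimal Selections

The two lemmas of [6] also cover sensors that solve their local problems only approximately, in the spirit of [7]. The short proof extends to this setting as well.

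**Definition 2.** Let $0<\beta_k,\beta_m\le1$. A policy is *$\beta_k$-greedy* if each $x_i\in(S_i)^k$ attains at least $\beta_k$ times the maximum in (2). A policy is *$(\beta_k,\beta_m)$-augmented greedy* if its choices are feasible in (3a)–(3c) and attain at least $\beta_k$ times the maximum in (3a) and $\beta_m$ times the maxima in (3b) and (3c).

**Theorem 3.** *Let $n\ge2$, $k\ge1$, $m\ge0$. If $\pi$ is $(\beta_k,\beta_m)$-augmented greedy and $\rho$ is $\beta_k$-greedy, then*
$$
\frac1{1+1/\beta_k-\theta(\beta_m r)}\le\frac{f(x^\pi)}{f(x^\rho)}\le1+\frac{1+\min(m/k,\,n-1)}{\beta_k}.
$$

This implies [6, Theorem 3]. The only difference is for $m\le k$, where the upper bound $2/\beta_k+m/k$ of that theorem exceeds this one by $(1/\beta_k-1)(1-m/k)\ge0$.

*Proof.* For the upper bound, the factor $L/k$ in (8) becomes $L/(k\beta_k)$.

For the lower bound, take $y=x^\rho$ and redefine $h_i=\beta_k\Delta(y_i|x_{1:n-1})$ for $i<n$. The arguments for (10) and (11) now give $h_i\le g_i$ and $\beta_m r\,h_i\le g_{i+1}$. As before, $D\ge\theta(\beta_m r)F$. Since $g_n=d_n\le D$, the estimate (9) becomes
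$$
f(y)\le F-g_n+\frac{g_n}{\beta_k}+\frac{F-D}{\beta_k}\le\Big(1+\frac1{\beta_k}\Big)F-D.\qquad\blacksquare
$$

## V. Sharper Bounds

Theorem 1 leaves a gap between (4) and (6) for large $m$. In addition, when $1\le m<k$, the margin of (7) over $1/2$ is exponentially small in $n$. A few more lines close the gap and enlarge the margin.

**Theorem 4.** *Let $n\ge2$, $k\ge1$, $m\ge0$. Every measurement passing policy $\pi$ and nominal greedy policy $\rho$ satisfy*
$$
\frac{f(x^\pi)}{f(x^\rho)}\le2+\min(m/k,\,n-1-1/k). \tag{13}
$$
*If $1\le m\le k$ and $\pi$ is augmented greedy, then*
$$
\frac{f(x^\pi)}{\mathrm{OPT}(I)}\ge\frac1{2-1/\sigma},\qquad\text{where }\ \sigma=n+\binom n2\frac{k-m}m. \tag{14}
$$

By (13), bound (6) is an equality for every $m$, so every augmented greedy policy has the largest possible best-case ratio.

To compare (14) with (7), put $s=(k-m)/m$. Then $1/\theta(r)=\sum_{j=0}^{n-1}(1+s)^j$, whereas $\sigma=\sum_{j=0}^{n-1}(1+js)$. So (14) is strictly stronger when $n\ge3$ and $1\le m<k$. For $n=10$ and $m=k/2$, the two sums are $1023$ and $55$.

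*Proof.* For (13), bound (4) leaves only the case $m\ge(n-1)k$, where the claimed bound is $n+1-1/k$. If every $|T_i|\le nk-1$, use $L=nk-1$ in (8). Otherwise $x^\pi_{1:n}=T_i\subseteq S_i$ for some $i$. Each $x_j^\pi$ was then a feasible choice for sensor $i$ under $\rho$, so $f(x_j^\pi)\le f(x^\rho)$. Summing over $j$ shows that the ratio is at most $n$.

For (14), use the notation from the proof of (7) with $y$ optimal. Here $z_i=z_i'$ and $1/r=1+s$. We claim that
$$
h_i\le g_{i+1}+sD\qquad(i<n). \tag{15}
$$
For $i=n-1$, this follows from (11) and $g_n\le D$. Now let $i\le n-2$. Sensor $n$ could have selected $z_i$, so $\Delta(z_i|x_{1:n-1})\le g_n=d_n$. Therefore
$$
\Delta(y_{i+1}|x_{1:i}\cup z_i)\ge\Delta(y_{i+1}|x_{1:n-1}\cup z_i)\ge h_{i+1}-d_n=g_{i+1}-d_{i+1}-d_n\ge g_{i+1}-D.
$$
Sensor $i+1$ could have selected $z_i$ together with up to $k-m$ measurements of $y_{i+1}$. By (11) and Lemma 1,
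$$
g_{i+1}\ge r\,h_i+(1-r)(g_{i+1}-D),
$$
which rearranges to (15).

Thus $g_i\le d_i+sD+g_{i+1}$, and iterating gives $g_i\le(1+(n-i)s)D$. Summing yields $F\le\sigma D$, and (9) completes the proof. $\qquad\blacksquare$

## VI. Conclusion

The four bounds of [6] follow from one averaging fact, a count of measurements by origin, a backward recursion, and two instances of one coverage function. These arguments also handle approximate selections and determine the best-case ratio exactly. The exact worst-case ratio for $n\ge3$ and $1\le m<k$ is not determined here. For augmented greedy policies it lies between the bounds in (14) and (5).

## Appendix

### A. Proof for Lemma 1

List $A$ as $a_1,\dots,a_p$ and give $a_j$ the weight $\Delta(\{a_j\}|B\cup\{a_1,\dots,a_{j-1}\})$. The weights are nonnegative and sum to $\Delta(A|B)$. Let $A'$ consist of the $\min(\ell,p)$ heaviest elements. Since $p\le L$, these carry at least a fraction $\ell/L$ of the total weight. When they are added to $B$ in their listed order, each contributes at least its weight, by submodularity. $\qquad\blacksquare$
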